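# The cost of cutting-plane methods for the numerical radius of a complex Gaussian matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many supporting hyperplanes are needed, in exact arithmetic, to certify the numerical radius of a large $n\times n$ matrix with independent standard complex Gaussian entries. All results hold with probability tending to one as $n\to\infty$. We first show that the normalized curvature $\mu$ at the outermost point of the field of values satisfies $1-\mu\sim\frac12(\log n/n)^{1/3}$. We then prove that, simultaneously for all relative tolerances $\varepsilon\le n^{-2/3}$, the minimum number of hyperplanes is asymptotic to
$$2\pi\,(n/\log n)^{1/3}+2^{-1/2}(n/\log n)^{1/6}\log(1/\varepsilon).$$
For Uhlig's method, the second term is multiplied by $1/\log 2$, and the first is rounded up to a power of two, except in shrinking windows around the jumps. Finally, we give a cutting-plane method whose cost on these matrices is within any prescribed factor greater than one of the minimum.

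**Notation:** $\|\cdot\|$ is the spectral norm, $\log$ is the natural logarithm, and $t_+=\max\{t,0\}$. Angles lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$. The letter $C$ denotes positive absolute constants.

## 1 Introduction

The *field of values* and the *numerical radius* of $A\in\mathbb C^{n\times n}$ are
$$W(A):=\{x^*Ax:\|x\|=1\},\qquad r(A):=\max\{|z|:z\in W(A)\}.$$
Through the inequality $\|A^k\|\le 2r(A)^k$, the numerical radius limits the transient growth of the iteration $x_{k+1}=Ax_k$.

In 2005, Mengi and Overton gave a level-set method for $r(A)$ that solves generalized eigenvalue problems of order $2n$ [MO05]. In 2009, building on work of Johnson [Joh78], Uhlig proposed to enclose $W(A)$ in a polygon and repeatedly cut off its outermost corner [Uhl09]. Each cut costs one Hermitian eigenvalue problem of order $n$. Mitchell then showed that the local convergence of such cuts is governed by the normalized curvature $\mu\in[0,1]$ at an outermost point of $W(A)$, and he introduced an optimal cut [Mit20]. He also showed that if $W(A)$ is a disk centered at the origin, a relative tolerance $\varepsilon$ requires about $\pi/\sqrt{2\varepsilon}$ cuts.

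On which side of this divide does a typical matrix fall? For complex Gaussian matrices of orders 320, 640, and 1280 and $\varepsilon=10^{-14}$, Mitchell reports only 41, 73, and 61 eigenvalue computations, and attributes this to $\mu$ being far enough below one [Mit20, §7.3]. A disk would need over twenty million cuts. Yet after scaling, the fields of values of these same matrices converge to a disk as $n\to\infty$ [CGLZ14].

We answer this question with exact leading constants. Throughout, let
$$\kappa:=\frac14\Big(\frac{\log n}{n}\Big)^{2/3},\qquad \sigma:=\kappa^{1/4},$$
$$B:=\frac{\pi}{\sqrt\kappa}=2\pi\Big(\frac n{\log n}\Big)^{1/3},\qquad L:=\frac{\log(1/\varepsilon)}{2\sigma}=\frac1{\sqrt2}\Big(\frac n{\log n}\Big)^{1/6}\log\frac1\varepsilon. \tag{1}$$
For complex Gaussian $A$, the following hold with probability tending to one, uniformly in $0<\varepsilon\le n^{-2/3}$.

- The outermost point of $W(A)$ is unique, and $1-\mu=(1+o(1))\sqrt\kappa$ there (Theorem 3.4).
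- The fewest hyperplanes that certify $r(A)$ number $(1+o(1))(B+L)$ (Theorem 4.2).
- Uhlig's method replaces $L$ by $L/\log2$ and, away from the jumps, $B$ by the next power of two (Theorem 5.1).
- For any fixed $\eta\in(0,\frac12)$, an explicit method uses at most $(1+2\eta)(B+L)$ hyperplanes (Theorem 6.1).

Thus $\mu$ eventually exceeds every fixed threshold below one, and the cost grows as a power of $n$. Nevertheless, it remains logarithmic in $1/\varepsilon$. For polynomially small tolerances, almost all cuts are spent away from the outermost point, where a local analysis does not see them.

The closest probabilistic work is that of Bao and Cipolloni [BC25], who found the second-order terms of the largest and smallest moduli on $\partial W(A)$. We use their result on $r(A)$ as an input. Such estimates determine neither $\mu$ nor the cost at high accuracy, since a polygon can be arbitrarily close to a disk and still have $\mu=0$. Our main task is therefore to find the shape of $\partial W(A)$ at its outermost point and to control all competing parts of the boundary. We then express the cost as an integral, an idea familiar from Lipschitz optimization [HJL91, BCG21].

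The paper is organized as follows. In §2 we collect facts on cutting planes and Gaussian matrices. We find the normalized curvature in §3 and the minimum number of cuts in §4. We analyze Uhlig's iteration in §5, present the improved method in §6, and conclude in §7.

## 2 The field of values, cutting planes, and Gaussian matrices

### 2.1 Cutting planes

Write $A=X+iY$ with $X,Y$ Hermitian, abbreviate $r=r(A)$, and set
$$H(\theta):=X\cos\theta+Y\sin\theta .$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H(\theta)$, with orthonormal eigenvectors $x_1,\dots,x_n$, and let $h(\theta):=\lambda_1$. Our sign for $\theta$ is opposite to that in [Mit20]. The following facts are standard [HJ91, Joh78, Fie81].

- **(A1)** $r=\max h$ and $\|A\|\le2r$.
- **(A2)** The half-plane $P_\theta:=\{z:\operatorname{Re}(e^{-i\theta}z)\le h(\theta)\}$ contains $W(A)$, and its boundary touches $W(A)$ at $b_\theta:=x_1^*Ax_1$.
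- **(A3)** Where $\lambda_1$ is simple, $h$ is analytic, the radius of curvature of $\partial W(A)$ at $b_\theta$ is $h+h''$, and
$$h'=x_1^*H'x_1=\operatorname{Im}(e^{-i\theta}b_\theta),\qquad h''=-\lambda_1+2\sum_{k\ge2}\frac{|x_k^*H'x_1|^2}{\lambda_1-\lambda_k}.$$

At a maximizer $\theta_\star$ of $h$ where $\lambda_1$ is simple, the normalized curvature of [Mit20, Definition 4.1] is thus
$$\mu=1+h''(\theta_\star)/r. \tag{2}$$

**Definition 2.1.** $N(\varepsilon)$ is the least number of half-planes $P_\theta$ whose intersection lies in the disk $|z|\le(1+\varepsilon)r$.

Any method that certifies its answer with an enclosing polygon needs at least $N(\varepsilon)$ hyperplanes, however it chooses them.

Suppose that consecutive angles in a finite set differ by at most $\pi/2$. The intersection of the corresponding half-planes is then the convex hull of the *corners* $\partial P_\alpha\cap\partial P_\beta$, with $\alpha,\beta$ consecutive. Let $u$ be the largest modulus of a corner, and let $l$ be the largest known $|b_\theta|$, so that $l\le r\le u$. *Uhlig's method* stops if $u\le(1+\varepsilon)l$. Otherwise it adds the angle $\operatorname{Arg}c$ of an outermost corner $c$ and repeats. We start it from any $m\ge4$ equally spaced angles, and denote the total number of hyperplanes by $U_m(\varepsilon)$. The usual initial rectangle is the case $m=4$.

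Given a level $\gamma>|h(\theta)|$, define
$$w(\theta):=\arccos\big(h(\theta)/\gamma\big).$$
This is the half-width of the arc that $P_\theta$ removes from the circle $|z|=\gamma$. We write $w_\varepsilon$ when $\gamma=(1+\varepsilon)r$. If a polygon lies in $|z|\le\gamma$, its arcs $[\theta-w(\theta),\theta+w(\theta)]$ cover $\mathbb T$, since otherwise a point of the circle would be interior to the polygon.

**Lemma 2.2.** *Let $\alpha<\beta\le\alpha+\pi/2$, let $c$ be the corner for these angles, and let $\gamma>\max\{|b_\alpha|,|b_\beta|\}$. Then $|c|>\gamma$ if and only if*
$$\beta-\alpha>w(\alpha)+w(\beta). \tag{3}$$
*In that case $\theta=\operatorname{Arg}c$ lies in $(\alpha,\beta)$, and*
$$|(\theta-\alpha)-(\beta-\theta)|\le|w(\alpha)-w(\beta)|. \tag{4}$$

*Proof.* Suppose $|c|>\gamma$. Write $e^{-i\alpha}b_\alpha=h(\alpha)+it_0$ and $e^{-i\alpha}c=h(\alpha)+it_1$. Since $b_\alpha\in P_\beta$, we have $t_1\ge t_0$. As also $|t_1|>|t_0|$, it follows that $t_1>0$, so $\sin(\theta-\alpha)>0$. Likewise $\sin(\beta-\theta)>0$, and hence $\theta\in(\alpha,\beta)$.

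Put $F(t)=\arccos(\gamma|c|^{-1}\cos t)$. From $h(\alpha)=|c|\cos(\theta-\alpha)>0$ we get $\theta-\alpha=F(w(\alpha))>w(\alpha)$. Similarly, $\beta-\theta=F(w(\beta))>w(\beta)$. This gives (3), and (4) follows because $|F'|\le1$.

Conversely, given (3), choose $\phi\in(\alpha+w(\alpha),\beta-w(\beta))$. Then $te^{i\phi}\in P_\alpha\cap P_\beta$ for some $t>\gamma$. The function $\operatorname{Re}(e^{-i\phi}z)$ is maximized over $P_\alpha\cap P_\beta$ at $c$, so $|c|\ge t$. $\square$

We call an interval $[\alpha,\beta]$ *unresolved* at level $\gamma$ if (3) holds, and *resolved* otherwise.

### 2.2 Gaussian matrices

From now on, the real and imaginary parts of the entries of $A$ are independent $\mathcal N(0,1/n)$ variables. The scaling affects neither $\mu$ nor any count of hyperplanes. We write *whp* for "with probability tending to one as $n\to\infty$". In such statements, $o(1)$ is bounded by a deterministic null sequence, uniformly in $\theta$, $\varepsilon$, and $m$.

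For fixed $\theta$, the matrices $H(\theta)$ and $H'(\theta)=H(\theta+\pi/2)$ are independent samples of the Gaussian unitary ensemble (GUE) with entry variance $1/n$. By unitary invariance of $H'$, (A3) becomes
$$h'\sim\mathcal N(0,1/n),\qquad h''=-\lambda_1+\frac2n\sum_{k\ge2}\frac{\xi_k}{\lambda_1-\lambda_k}. \tag{5}$$
Here the $\xi_k$ are exponential with mean one, and $h',\xi_2,\dots,\xi_n,H(\theta)$ are independent. Hermitian matrices with a multiple eigenvalue have codimension three. Hence, almost surely, the spectrum of $H(\theta)$ is simple for every $\theta$, and $h$ is analytic on $\mathbb T$.

Let $\varrho_{\rm sc}(y)=\frac1{2\pi}\sqrt{(4-y^2)_+}$. For $x>2$, put
$$g(x):=\int\frac{\varrho_{\rm sc}(y)}{x-y}\,dy=\frac{x-\sqrt{x^2-4}}2 .$$
For $0<t\le1$, we have
$$g(2+t)=1-\sqrt t+O(t),\qquad |g'(2+t)|\le C/\sqrt t. \tag{6}$$
Let $\varrho$ be the mean eigenvalue density of the GUE, with total mass $n$. We use the following results.

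- **(B1)** $r=2+(1+o(1))\kappa$ whp [BC25, Theorem 1.1].
- **(B2)** For fixed $a>0$, $\mathbb P(\lambda_1\ge2+a\kappa)\le n^{-a^{3/2}/6+o(1)}$; see [BC25, Proposition 2.4]. Also, $n^{2/3}(\lambda_1-2)$ converges in distribution [TW94].
- **(B3)** Define $q_k\in[-2,2]$ by $\int_{q_k}^2\varrho_{\rm sc}=(k-1)/n$. For fixed $\delta,D>0$ and large $n$, we have $\max_k|\lambda_k-q_k|\le n^{-2/3+\delta}$ with probability at least $1-n^{-D}$ [EYY12, Theorem 2.2].
- **(B4)** The distribution functions of $\varrho/n$ and $\varrho_{\rm sc}$ differ by at most $C/n$ [GT05].
- **(B5)** The unordered eigenvalues have joint density $\frac1{n!}\det[K(y_j,y_k)]$, where $K$ is the real kernel of an orthogonal projection of rank $n$ and $K(y,y)=\varrho(y)$ [AGZ10, §3.2].

Consider any point process of the form in (B5), of any finite rank, and let $\psi_j$ be an orthonormal basis of the range of its kernel. For bounded $\varphi\ge-1$, Andréief's identity gives
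$$\mathbb E\prod_k(1+\varphi(y_k))=\det\Big[\delta_{jk}+\int\varphi\psi_j\psi_k\Big]\le\exp\int\varphi(y)K(y,y)\,dy. \tag{7}$$
The inequality is $1+t\le e^t$, applied to the nonnegative eigenvalues of this matrix.

Taking $\varphi=-\mathbf 1_{(s,\infty)}$ gives $\int_s^\infty\varrho\le-\log\mathbb P(\lambda_1\le s)$. By (B2), for large $n$,
$$\int_{2+a\kappa}^\infty\varrho\le n^{-a^{3/2}/6+o(1)},\qquad\text{and in particular}\qquad\int_{2+\kappa/2}^\infty\varrho\le n^{-1/20}. \tag{8}$$

## 3 The normalized curvature at the outermost point

Formula (5) describes a fixed angle, whereas $\theta_\star$ depends on $A$. We bridge this difference by showing that whp no local maximizer of the right height has the wrong curvature.

The first lemma rules out ties and degeneracy. It uses the proximal map [Mor65], in the manner of the usual proofs of Alexandrov's theorem on convex functions.

**Lemma 3.1.** *Whp, $h$ has a unique maximizer $\theta_\star$, and*
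$$r-h(\theta)\ge n^{-2}\big(1-\cos(\theta-\theta_\star)\big)\quad\text{for all }\theta. \tag{9}$$

*Proof.* Write $A=A_0+\zeta I$ with $\zeta=\operatorname{tr}A/n$. Then $\zeta$ is independent of $A_0$, and its real and imaginary parts are independent $\mathcal N(0,n^{-2})$ variables. Let $p$ be its density. Fix $A_0$, let $h_0$ be the function $h$ for $A_0$, and set
$$R(z):=\max_\theta\big(h_0(\theta)+\operatorname{Re}(e^{-i\theta}z)\big).$$
This function is convex and 1-Lipschitz on $\mathbb C$. It is differentiable on a set $\mathcal D$ of full measure, where its gradient is $e^{i\theta}$ for the maximizing $\theta$.

Let $s=n^{-2}$. The proximal map $\Pi=(\mathrm{id}+s\,\partial R)^{-1}$ is 1-Lipschitz and onto, and it moves each point by at most $s$. If $z=\Pi\zeta\in\mathcal D$, then $\zeta=z+se^{i\theta_\star}$, where $\theta_\star$ attains $R(z)$. Hence
$$h(\theta)\le R(z)+s\cos(\theta-\theta_\star),$$
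with equality at $\theta_\star$. This is (9).

Let $p_-(z)=\min_{|v|\le s}p(z+v)$. A 1-Lipschitz map does not increase area, so
$$\mathbb P(\Pi\zeta\in\mathcal D\mid A_0)\ge\int_{\Pi^{-1}\mathcal D}p_-\circ\Pi\ \ge\int_{\mathcal D}p_-=\int_{\mathbb C}p_- .$$
The last integral tends to one because $ns\to0$. $\square$

The next estimate is similar to the drift estimate in [BC25, §3].

**Lemma 3.2.** *For fixed $\theta$, $\delta\in(0,\frac13)$, and $D>0$, and all large $n$,*
$$\mathbb E\big(-h''(\theta)-n^{-1/3+\delta}\big)_+\le n^{-D}.$$

*Proof.* Put $t=n^{-2/3+\delta}$, $a_k=(2+2t-q_k)^{-1}$, and $S=\frac1n\sum_{k\ge2}a_k\xi_k$. On the event in (B3), formula (5) gives $-h''\le2+t-2S$. Comparing sums with integrals and using (6),
$$\mathbb ES\ge g(2+2t)-\frac1{2tn}\ge1-C\sqrt t,\qquad\frac1n\sum_{k\ge2}a_k^2\le|g'(2+2t)|\le\frac C{\sqrt t}.$$
Since $\mathbb Ee^{-v\xi_k}\le e^{-v+v^2/2}$ for $v\ge0$, Chernoff's bound yields
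$$\mathbb P(S<\mathbb ES-\sqrt t)\le\exp(-nt^{3/2}/C)=\exp(-n^{3\delta/2}/C).$$
Thus $-h''\le C\sqrt t\le n^{-1/3+\delta}$ outside an event whose probability decays faster than every power of $n$. On that event, use $-h''\le\lambda_1$, the bound $\mathbb E\lambda_1^2\le\mathbb E\operatorname{tr}H^2=n$, and the Cauchy–Schwarz inequality. $\square$

When $\lambda_1$ is as large as $r$, it separates from the other eigenvalues and $h''$ concentrates. Because
$$n\kappa^{3/2}=\tfrac18\log n, \tag{10}$$
deviations cost an additional power of $n$.

**Lemma 3.3.** *Fix $\theta$ and $0<\tau\le\delta\le\frac14$. Let $E_\theta$ be the event that $|\lambda_1-2-\kappa|<\tau\kappa$ and that at least one of*
$$\lambda_2>2+\kappa/2,\qquad|h''+2\sqrt\kappa|>8\delta\sqrt\kappa$$
*holds. There is an absolute constant $c_0>0$ such that*
$$\mathbb P(E_\theta)\le n^{-(1-\tau)^{3/2}/6-c_0\delta^2+o(1)}.$$

*Proof.* Let $\mathcal I=\{\lambda:|\lambda-2-\kappa|<\tau\kappa\}$, and condition on an eigenvalue at $\lambda\in\mathcal I$. Taking a Schur complement in (B5) shows that the other $n-1$ eigenvalues $y_k$ form a process of the same type, with kernel
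$$K(x,y)-\psi(x)\psi(y),\qquad\psi:=K(\cdot,\lambda)/\sqrt{\varrho(\lambda)}.$$
This is the Palm kernel of [ST03]. Its diagonal is $\varrho^\lambda=\varrho-\psi^2$, where $\int\psi^2=1$. Write $\mathbb P^\lambda$ for this law, with independent exponential variables $\xi_k$ attached to the $y_k$. Set
$$f(y):=\frac{\mathbf 1\{y\le2+\kappa/2\}}{\lambda-y},\qquad S:=\frac1n\sum_k\xi_kf(y_k).$$
If all $y_k\le2+\kappa/2$, then $h''=-\lambda+2S$. Hence, for large $n$,
$$\mathbb P(E_\theta)\le\int_{\mathcal I}\Big[\mathbb P^\lambda\big(\max_ky_k>2+\tfrac\kappa2\big)+\mathbb P^\lambda\big(|S-1+\sqrt\kappa|>3\delta\sqrt\kappa\big)\Big]\varrho(\lambda)\,d\lambda. \tag{11}$$
The first probability is at most $n^{-1/20}$, by (8) and $\varrho^\lambda\le\varrho$.

For the second, note that $0\le f\le4/\kappa$. The total variations of $f$ and $f^2$ are $O(\kappa^{-1})$ and $O(\kappa^{-2})$, respectively. By (B4), (6), and (10),
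$$\bar S:=\frac1n\int f\varrho^\lambda=g(\lambda)+O\Big(\frac1{n\kappa}\Big)=1-\sqrt{\lambda-2}+o(\sqrt\kappa),\qquad\frac1n\int f^2\varrho^\lambda\le\frac{C_1}{\sqrt\kappa},$$
where $C_1\ge1$ is absolute. In particular, $|\bar S-1+\sqrt\kappa|\le2\delta\sqrt\kappa$.

Let $a=\delta/(4C_1)$, $t=\pm an\kappa$, and $v=tf/n$. Then $|v|\le\frac12$, so $(1-v)^{-1}\le1+v+2v^2$. Averaging over the $\xi_k$ and applying (7), we obtain
$$\mathbb E^\lambda e^{tS}=\mathbb E^\lambda\prod_k\frac1{1-v(y_k)}\le\exp\big(t\bar S+2C_1a^2n\kappa^{3/2}\big).$$
Consequently,
$$\mathbb P^\lambda\big(|S-\bar S|>\delta\sqrt\kappa\big)\le2\exp\big(-(a\delta-2C_1a^2)n\kappa^{3/2}\big)=2n^{-\delta^2/(64C_1)}.$$
Insert these bounds in (11), and estimate $\int_{\mathcal I}\varrho$ by (8). $\square$

**Theorem 3.4.** *For complex Gaussian $A$, whp $W(A)$ has a unique outermost point, $\lambda_2(H(\theta_\star))\le2+\kappa/2$, and the normalized curvature at that point satisfies*
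$$1-\mu=(1+o(1))\sqrt\kappa=\Big(\frac12+o(1)\Big)\Big(\frac{\log n}n\Big)^{1/3}.$$

*Proof.* We use the upper bound in the Kac–Rice method [AW09], which is easy to derive here. Fix $\tau\le\delta$ as in Lemma 3.3. Let $Z$ count the angles at which $h'=0$, $h''<0$, and $E_\theta$ holds. These zeros of $h'$ are simple, and the other conditions are open. Therefore
$$Z\le\liminf_{j\to\infty}\frac j2\int_{\mathbb T}(-h'')_+\,\mathbf 1\{|h'|<1/j\}\,\mathbf 1_{E_\theta}\,d\theta .$$
By (5), $h'$ is independent of $(\lambda_1,\lambda_2,h'')$ and has density at most $\sqrt{n/2\pi}$. Fatou's lemma and Lemmas 3.2 and 3.3 give
$$\mathbb EZ\le\sqrt{2\pi n}\,\big(n^{-1/3+\tau}\,\mathbb P(E_0)+n^{-1}\big)\le n^{(1-(1-\tau)^{3/2})/6+\tau-c_0\delta^2+o(1)}+o(1).$$
For $\tau$ sufficiently small in terms of $\delta$, this tends to zero. Hence $Z=0$ whp.

By Lemma 3.1, whp $\theta_\star$ is unique and $h''(\theta_\star)<0$. By (B1), $|h(\theta_\star)-2-\kappa|<\tau\kappa$ whp. Since $\theta_\star$ is not counted by $Z$, it satisfies $\lambda_2\le2+\kappa/2$ and $|h''+2\sqrt\kappa|\le8\delta\sqrt\kappa$. As $\delta$ was arbitrary, (2) completes the proof. $\square$

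With this value of $\mu$, the rate of the optimal cut in [Mit20, Theorem 5.4] becomes
$$\frac{1-\sqrt{1-\mu}}{1+\sqrt{1-\mu}}=1-(2+o(1))\sigma .$$
This is the source of the term $L$ in (1).

## 4 The minimum number of cuts

To count all cuts, we need to know $w_\varepsilon$ on the whole circle. Define
$$\nu:=n^{-3/20},\qquad G:=\{\theta:|h(\theta)-2|\le\kappa(\log n)^{-1/3}\},\qquad J:=\{\theta:|\theta-\theta_\star|\le n^{-3}\}.$$

**Lemma 4.1.** *Whp, $G$ and $J$ are disjoint, and the following hold for every $0<\varepsilon\le n^{-2/3}$.*

- **(C1)** *$w_\varepsilon$ is $\nu$-Lipschitz, and $\max w_\varepsilon=o(1)$.*
- **(C2)** *$G$ has measure $2\pi-o(1)$, and $w_\varepsilon=(1+o(1))\sqrt\kappa$ on $G$.*
- **(C3)** *$w_\varepsilon(\theta_\star+s)^2=(1+o(1))(\sigma^2s^2+2\varepsilon)$ for $|s|\le n^{-3}$.*
- **(C4)** *$\int_{\mathbb T\setminus(G\cup J)}d\theta/w_\varepsilon=o(B)$.*

*Proof.* All events used below concern $A$ alone, which gives the uniformity in $\varepsilon$.

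We begin with $J$. By (B1) and Theorem 3.4, $\lambda_1-\lambda_2\ge\kappa/4$ at $\theta_\star$, and $\|A\|\le6$. For complex $\theta$ with $|\theta-\theta_\star|\le\kappa/C$, we have $\|H(\theta)-H(\theta_\star)\|\le\kappa/16$. On this disk, $h$ therefore extends analytically and stays within $\kappa/8$ of $r$. Cauchy's estimate gives $|h'''|\le C\kappa^{-2}$ on $J$. Hence $h''=-(2+o(1))\sqrt\kappa$ throughout $J$, and there
$$r-h(\theta_\star+s)=(1+o(1))\sigma^2s^2,\qquad h'(\theta_\star+s)=-(2+o(1))\sigma^2s. \tag{12}$$
In particular, $G\cap J=\emptyset$. Outside $J$, (9) gives
$$r-h\ge n^{-8}/3. \tag{13}$$

Next we bound $h'$. Lemma 3.2 with $\delta=1/30$ and Markov's inequality show that $\int_{\mathbb T}(-h''-\nu^2)_+\le n^{-5}$ whp. For $|t|\le2\pi$, it follows that
$$r\ge h(\theta+t)\ge h(\theta)+th'(\theta)-\tfrac12\nu^2t^2-n^{-5}|t|. \tag{14}$$
Taking $\theta=\theta_\star$ shows that $r-h\le\pi^2\nu^2$ everywhere. For $\theta\notin J$, we may thus take $|t|=\sqrt{2(r-h(\theta))}/\nu$ in (14), with the sign of $h'(\theta)$. This gives $|h'|\le\nu\sqrt{2(r-h)}+n^{-5}$. Using (13) outside $J$ and (12) inside, we conclude that
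$$h'^2\le3\nu^2(r-h)\quad\text{on }\mathbb T. \tag{15}$$

Let $\gamma=(1+\varepsilon)r$. Since $h$ and $\gamma$ tend to 2 uniformly,
$$w_\varepsilon^2=(1+o(1))(r-h+2\varepsilon),\qquad|w_\varepsilon'|=\frac{|h'|}{\sqrt{(\gamma-h)(\gamma+h)}}\le\nu .$$
This proves (C1) and, with (12), also (C3). By (B2), the expected measure of $\mathbb T\setminus G$ tends to zero. Together with (B1) and $\varepsilon=o(\kappa)$, this proves (C2).

For (C4), first consider the part of $\mathbb T\setminus G$ where $h\le2+\kappa/2$. It has measure $o(1)$, and $w_\varepsilon\ge\sqrt\kappa/2$ on it, so it contributes $o(B)$. By (13) and (15), the remaining contribution is at most a constant times
$$\int_{\mathbb T}\frac{\mathbf 1\{h>2+\kappa/2\}}{\sqrt{n^{-8}+h'^2/\nu^2}}\,d\theta .$$
At each fixed angle, $h$ and $h'$ are independent. By (5) and (8), the expectation of this integral is at most
$$Cn^{-1/20}\,\nu\sqrt n\,\log n=Cn^{3/10}\log n=o(B).$$
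Markov's inequality finishes the proof. $\square$

The rest of the analysis is deterministic, given the events established so far. By (C3),
$$\int_J\frac{d\theta}{2w_\varepsilon}=\frac{1+o(1)}\sigma\operatorname{arsinh}\frac{\sigma n^{-3}}{\sqrt{2\varepsilon}}=(1+o(1))L+O\Big(\frac{\log n}\sigma\Big).$$
Since $\sigma^{-1}\log n=o(B)$, properties (C2) and (C4) give
$$\int_G\frac{d\theta}{2w_\varepsilon}=(1+o(1))B,\qquad\int_{\mathbb T\setminus G}\frac{d\theta}{2w_\varepsilon}=L+o(B+L). \tag{16}$$

**Theorem 4.2.** *For complex Gaussian $A$, whp, simultaneously for all $0<\varepsilon\le n^{-2/3}$,*
$$N(\varepsilon)=(1+o(1))\left[2\pi\Big(\frac n{\log n}\Big)^{1/3}+\frac1{\sqrt2}\Big(\frac n{\log n}\Big)^{1/6}\log\frac1\varepsilon\right].$$

*Proof.* Write $w=w_\varepsilon$, and give $\mathbb T$ the measure $d\theta/(2w)$. By (16), its total mass is $Q=(1+o(1))(B+L)$.

By (C1), each arc $[\theta-w(\theta),\theta+w(\theta)]$ has mass at most $1/(1-\nu)$. The arcs of any admissible polygon cover $\mathbb T$, so $N(\varepsilon)\ge(1-\nu)Q$.

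Conversely, go once around $\mathbb T$ with steps $\theta_{j+1}=\theta_j+2w(\theta_j)/(1+\nu)$, shortening the last one. By (C1), every resulting interval is resolved, and every full step has mass at least $1/(1+3\nu)$. Lemma 2.2 gives $N(\varepsilon)\le(1+3\nu)Q+1$. $\square$

## 5 Cost analysis of Uhlig's iteration

By (4) and (C1), Uhlig's cuts are almost exact bisections. For disk matrices, Mitchell observed that bisection can double the required number of hyperplanes [Mit20, §4]. The same rounding occurs on $G$, whereas near $\theta_\star$ it is averaged over many scales. Define
$$M_m(t):=\min\{m2^k:\ k=0,1,2,\dots,\ m2^k\ge t\}.$$

**Theorem 5.1.** *There is a sequence $\eta_n\to0$ with the following property. For complex Gaussian $A$, whp, simultaneously for all $0<\varepsilon\le n^{-2/3}$, all $4\le m\le2B$, and all choices of $m$ equally spaced initial angles,*
$$(1-\eta_n)\Big[M_m\big((1-\eta_n)B\big)+\frac L{\log2}\Big]\le U_m(\varepsilon)\le(1+\eta_n)\Big[M_m\big((1+\eta_n)B\big)+\frac L{\log2}\Big].$$

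*Proof.* Let $V(\varepsilon)$ be the number of hyperplanes when $u\le(1+\varepsilon)r$ first holds, ignoring the stopping test. We claim that
$$V(\varepsilon)\le U_m(\varepsilon)\le V(\varepsilon/2). \tag{17}$$
The first inequality follows from $l\le r$. For the second, suppose $u\le(1+\varepsilon/2)r$. Some computed angle $\theta$ then satisfies $|\theta-\theta_\star|\le w_{\varepsilon/2}(\theta)$, so $w_{\varepsilon/2}(\theta)\le w_{\varepsilon/2}(\theta_\star)/(1-\nu)$. As $l\ge h(\theta)$ and $\sec w_{\varepsilon/2}(\theta_\star)=1+\varepsilon/2$,
$$u/l\le\sec w_{\varepsilon/2}(\theta)\le1+(\tfrac12+o(1))\varepsilon .$$
This proves (17). Halving $\varepsilon$ changes $L$ by $o(L)$, so it suffices to estimate $V(\varepsilon)$. Write $w=w_\varepsilon$.

*The subdivision.* Until $u\le(1+\varepsilon)r$, the method splits only unresolved intervals. By (4) and (C1), an interval of length $a$ is split into parts with lengths between $(1-\nu)a/2$ and $(1+\nu)a/2$. As $\min w>0$, this process ends. Moreover, a descendant $k=O(\log n)$ generations below an interval of length $a$ has length
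$$(1+o(1))\,a2^{-k}. \tag{18}$$

Let $d(\theta)$ be the length of the final interval containing $\theta$, so that $V(\varepsilon)=\int_{\mathbb T}d\theta/d(\theta)$. That interval is resolved, while its parent, if it has one, is not. By (C1),
$$d(\theta)\le(2+o(1))w(\theta),\qquad d(\theta)\ge(1-o(1))w(\theta)\ \text{ unless the interval is initial}. \tag{19}$$

*The contribution outside $J$.* For $\theta\in G$, the final interval belongs to a generation $k=O(\log n)$. Hence $2\pi/d(\theta)=(1+o(1))m2^k$. By (19) and (C2), $m2^k\ge(1-o(1))B$, and either $k=0$ or $m2^{k-1}\le(1+o(1))B$. For a suitable $\eta_n\to0$, therefore,
$$M_m\big((1-\eta_n)B\big)\le m2^k\le M_m\big((1+\eta_n)B\big).$$
Integrating over $G$ gives the first term in each bound. On $\mathbb T\setminus(G\cup J)$, we have $1/d\le m/(2\pi)+2/w$. This set contributes $o(B)$, by (C2) and (C4).

*The contribution of $J$.* Here $w=o(\sqrt\kappa)$, while initial intervals have length at least $\sqrt\kappa$. Thus both inequalities in (19) apply. Put $s_0=\min\{n^{-3},n\sqrt\varepsilon\}$. By (C3), the angles with $|\theta-\theta_\star|\le s_0$ contribute $O(\sigma^{-1}\log n)=o(B)$. On the rest of $J$,
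$$w(\theta_\star+s)=(1+o(1))\sigma|s|.$$

Consider $s>0$; the other side is identical. Divide $[s_0,n^{-3}]$ into blocks $[b/n,b]$ with $b=n^{-3},n^{-4},\dots$, truncating the last. For each point of a block, take the first interval in its ancestry whose length is less than $3b$. These intervals have length at least $b$, and any two of them coincide or have disjoint interiors. They therefore split the block into at most two pieces.

Fix a piece $[s_1,s_2]$, and let $a$ be the length of the ancestor containing it. Final intervals meeting the piece have length at least $\sigma b/(2n)$, so (18) applies. Let $[t]_a$ be the largest number $a2^j$, $j\in\mathbb Z$, not exceeding $t$. By (18) and (19), there are constants $p_\pm=(2+o(1))\sigma$ such that, on the piece,
$$(1-o(1))[p_-s]_a\le d(\theta_\star+s)\le(1+o(1))[p_+s]_a .$$
The measure $ds/[ps]_a$ is invariant under $s\mapsto2s$ and gives mass $1/p$ to $[a/p,2a/p)$. It thus gives mass $1/p$ to every interval $[t,2t)$. Hence the piece contributes
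$$(1+o(1))\frac{\log_2(s_2/s_1)}{2\sigma}+O(1/\sigma).$$
There are $O(1+\log(1/\varepsilon)/\log n)$ pieces. Summing over both sides of $\theta_\star$ gives
$$(1+o(1))\frac{\log_2(n^{-3}/s_0)}\sigma+o(B+L)=\frac L{\log2}+o(B+L).$$
Enlarging $\eta_n$ absorbs the error terms. $\square$

Two regimes follow for the usual start $m=4$.

If $\log(1/\varepsilon)=o((n/\log n)^{1/6})$, then $B$ dominates. Outside shrinking windows around the jumps, $U_4$ is asymptotic to a power of two, which doubles each time $n/\log n$ grows eightfold. The ratio $U_4/N$ has no limit: every number in $(1,2)$ is its limit in probability along some sequence of dimensions.

If instead $\log(1/\varepsilon)/(n/\log n)^{1/6}\to\infty$, then $U_4/N\to1/\log2\approx1.44$ in probability.

## 6 An asymptotically near-optimal cutting-plane algorithm

The polygon constructed for Theorem 4.2 requires knowing $r$. Algorithm 1 does not. It avoids the rounding loss by choosing the initial polygon according to $n$. It avoids the factor $1/\log2$ by following Mitchell's strategy of local optimization and then optimal cuts [Mit20, §5]. In our notation, the optimal cut after $\alpha$ solves $\theta-w(\theta)=\alpha+w(\alpha)$. By (C1), the explicit step $\theta=\alpha+(2-\eta)w(\alpha)$ is almost as long.

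---

**Algorithm 1** A Cutting-Plane Algorithm for Gaussian Matrices

**Input:** nonzero $A\in\mathbb C^{n\times n}$ with $n\ge2$, tolerance $\varepsilon>0$, and $\eta\in(0,\frac12)$.

**Output:** $l$ such that $l\le r(A)\le(1+\varepsilon)l$.

1. Run Uhlig's method from $m=\lceil(1+\eta)B\rceil$ equally spaced angles, with tolerance $\max\{\varepsilon,n^{-10}\}$.
2. If $\varepsilon\ge n^{-10}$, return $l$.
3. Let $\theta_0$ be the argument of an outermost known boundary point.
4. Perform $\lceil\log_2(1/\varepsilon)\rceil$ bisection steps on the sign of $h'$, starting from $[\theta_0-\frac12n^{-3},\theta_0+\frac12n^{-3}]$.
5. While some consecutive angles $\alpha<\beta$ bound an unresolved interval at level $\gamma=(1+\varepsilon)l$, add the angle $\min\{\alpha+(2-\eta)w(\alpha),\ \beta-w(\beta)\}$.
6. Return $l$.

NOTE: Every evaluation adds its hyperplane and updates $l$. The derivative $h'$ is obtained from $b_\theta$ by (A3).

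---

The output is valid whether or not $A$ is Gaussian. Indeed, each angle added in line 5 is at distance at least $\operatorname{arcsec}(1+\varepsilon)$ from all earlier ones, so the loop ends. Lemma 2.2 then gives $u\le(1+\varepsilon)l$.

**Theorem 6.1.** *Fix $\eta\in(0,\frac12)$. For complex Gaussian $A$, whp, simultaneously for all $0<\varepsilon\le n^{-2/3}$, Algorithm 1 uses at most $(1+2\eta)(B+L)$ hyperplanes.*

*Proof.* For large $n$, we have $M_m((1+\eta_n)B)=m$. By Theorem 5.1, line 1 uses $m+o(B)$ hyperplanes. We may therefore assume $\varepsilon<n^{-10}$.

Since $h(\theta_0)\ge l\ge r/(1+n^{-10})$, inequality (9) gives $|\theta_0-\theta_\star|=O(n^{-4})$. The interval in line 4 thus contains $\theta_\star$ and lies in $J$, where $h''<0$. Line 4 uses $o(L)$ evaluations and, by (12), leaves $r-l\le\varepsilon^2$. Throughout line 5, the level $\gamma$ is therefore nondecreasing and lies between $(1+\varepsilon/2)r$ and $(1+\varepsilon)r$. In particular, $w\ge w_{\varepsilon/2}$, property (C1) applies to $w$, and resolved intervals stay resolved.

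Initial intervals have length at most $2\sqrt\kappa/(1+\eta)$. By (C1) and (C2), those meeting $G$ are resolved, as are all their subintervals. Only $o(m)$ initial intervals miss $G$. Hence line 5 begins with $o(B+L)$ unresolved intervals, all contained in $\mathbb T\setminus G$.

For large $n$, we have $(2-\eta)(1+\nu)\le2$. Each new angle $\theta$ therefore leaves $[\alpha,\theta]$ resolved. If $\theta=\beta-w(\beta)$, then $[\theta,\beta]$ is also resolved, so this happens at most once per original unresolved interval. Otherwise,
$$\int_\alpha^\theta\frac{d\phi}{2w_{\varepsilon/2}(\phi)}\ge\frac{1-\eta/2}{1+2\nu}\ge\frac1{1+\eta}.$$
These intervals $[\alpha,\theta]$ have disjoint interiors. By (16), line 5 uses at most $(1+\eta)L+o(B+L)$ hyperplanes. Adding the costs proves the result. $\square$

## 7 Conclusion

Large complex Gaussian matrices lie between the well-curved and the disk-like cases of [Mit20]. Their normalized curvature tends to one at the rate $\frac12(\log n/n)^{1/3}$. For tolerances $\varepsilon\le n^{-2/3}$, certifying their numerical radius takes asymptotically $B+L$ hyperplanes. Uhlig's method loses an explicit factor on each term, and Algorithm 1 makes both losses arbitrarily small.

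These results are asymptotic and assume exact arithmetic, and we have run no experiments. For orientation only, $B+L$ is about 68, 78, and 90 for the three Gaussian problems mentioned in §1. The counts reported there are of similar size, but they are not directly comparable, since each eigendecomposition supplied two hyperplanes. Our proofs use the independence of $H(\theta)$ and $H'(\theta)$ and the determinantal structure of the GUE. They do not cover real or non-Gaussian entries.
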